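# Identifiability thresholds for functions of parameters of ODE models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rational ODE model over $\mathbb C$, a function of the parameters may become identifiable only after several experiments with independent generic inputs and initial conditions. We call the least such number of experiments its threshold. It is known that no threshold of a model with $\ell$ parameters exceeds $\ell+1$. Our first result determines which thresholds can occur together: $J$ is the set of thresholds of some model with $\ell$ parameters if and only if $\sum_{N\in J}\max(N-1,1)\le\ell$. Hence at most $\sqrt{2\ell}+\frac12$ of the experiments make a new function identifiable. Our second result is a gap theorem. If the largest threshold is $n\ge2$, then the number of algebraically independent functions gained at the $n$-th experiment never lies strictly between $(c-1)n$ and $cn-c(c+1)/2$ for an integer $c\ge1$. These gaps cannot be widened, and the largest number that never occurs is asymptotic to $\sqrt2\,n^{3/2}$. In contrast, if extra parameters are allowed, the fields of functions identifiable from $1,\dots,m$ experiments can form any prescribed chain of subfields of a rational function field.

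**Keywords:** parameter identifiability, multiple experiments, fields of definition, gap theorems

## 1. Introduction

This paper concerns the order in which functions of the parameters of a rational ODE model become identifiable as experiments accumulate. Let $E_N$ be the field of rational functions of the parameters that are identifiable from $N$ generic experiments. These fields form a chain
$$\mathbb C=E_0\subset E_1\subset E_2\subset\dots\subset E:=\bigcup_N E_N .$$

Ovchinnikov, Pillay, Pogudin, and Scanlon [8] described its two ends. They gave an algorithm for $E_1$, showed that the coefficients of the input-output equations generate $E$, and bounded the least $n$ with $E_n=E$. In [9], they estimated $n$ to within one in randomized polynomial time and proved that $n\le\ell+1$, where $\ell$ is the number of parameters. Related bounds are known for analytic models [11] and for linear measurements of a point of a variety [4].

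These bounds address the moment at which everything has been identified. An experimenter with a limited budget also needs to know what happens earlier. We have not found the following questions in the literature:

- **(Q1)** Call $N$ a *threshold* if $E_N\ne E_{N-1}$. Which sets of thresholds can a model with $\ell$ parameters have? For example, can each of the first $\ell$ experiments identify something new?
- **(Q2)** How much can be gained at a threshold? For example, can the last of many necessary experiments add just one independent function?

We prove the following.

- Theorem 5 answers (Q1) completely, for both global and local identifiability. A threshold $N\ge2$ costs $N-1$ parameters, the threshold $1$ costs one parameter, and the costs add up. The bound $n\le\ell+1$ is what remains if all summands but one are dropped.
- Theorem 8 shows that the gain at the last threshold has gaps, and that these gaps have sharp endpoints. A model that needs exactly ten experiments gains 9, 10, 17, 18, 19, 20, or at least 24 independent functions at the tenth.
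- Theorem 10 shows that earlier thresholds obey no such restriction if the number of parameters is not limited.

The restrictions come from one statement about fields of definition (Lemma 12). It says that, if experiments $N$ and $N+1$ impose equally many new conditions on the parameters, then the first $N+1$ experiments are independent over $E_N$, and their data form a regular extension of $E_N$.

Several ingredients have precedents. Counting ranks along a sequence of independent solutions is the method of [9], developed further in model theory in [2, 7]. Deducing degeneracy from successive dimension increments is classical for secant varieties, see [1]. The local part of Theorem 5 is an algebraic counterpart of entropy bounds for secret sharing with several thresholds: inequality (4) below corresponds to [12, Lemma 1], and the matching models are Shamir's schemes [10]. Such dimension counts do not detect algebraic extensions $E_N/E_{N-1}$, which must be controlled for global identifiability.

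Section 2 fixes the notation. Sections 3 and 4 state the results, and Section 5 gives examples. The restrictions are proved in Appendix A, and the models are constructed in Appendix B.

## 2. Basic notions and notation

We consider systems
$$\Sigma=\begin{cases}\bar x'=\bar f(\bar x,\bar\mu,\bar u),\\ \bar y=\bar g(\bar x,\bar\mu,\bar u),\end{cases}\tag{1}$$
with states $\bar x$, inputs $\bar u$, outputs $\bar y$, and constant parameters $\bar\mu=(\mu_1,\dots,\mu_\ell)$, $\ell\ge1$. The entries of $\bar f$ and $\bar g$ are rational functions over $\mathbb C$. We write $FF'$ for a compositum of fields and $F^{\rm alg}$ for an algebraic closure.

**Notation 1 (Generic experiments).** Put $k:=\mathbb C(\bar\mu)$. Let $K$ be the field of rational functions over $k$ in the indeterminates $\bar x_i,\bar u_i,\bar u_i',\bar u_i'',\dots$ for $i\ge1$. It is a differential field with $\bar\mu'=0$ and $\bar x_i'=\bar f(\bar x_i,\bar\mu,\bar u_i)$. Put $\bar y_i:=\bar g(\bar x_i,\bar\mu,\bar u_i)$. The data of $N$ experiments form the field
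$$L_N:=\mathbb C\langle\bar y_1,\bar u_1,\dots,\bar y_N,\bar u_N\rangle,$$
generated by the listed elements and their derivatives. We set $L_0:=\mathbb C$.

**Definition 2 (Identifiability, [8, 9]).** The fields of functions *identifiable* and *locally identifiable* from $N$ experiments are, respectively,
$$E_N:=k\cap L_N\qquad\text{and}\qquad A_N:=k\cap L_N^{\rm alg}.$$
We put $E:=\bigcup_NE_N$. The *defect* of $N$ experiments is $d_N:=\operatorname{trdeg}(kL_N/L_N)$.

For the equivalence with the analytic notion of identifiability, see [5, Proposition 3.4]. Every field between $\mathbb C$ and $k$ is finitely generated over $\mathbb C$, so both chains stabilize.

**Definition 3 (Thresholds).** The sets of *thresholds* and *local thresholds* of $\Sigma$ are
$$J(\Sigma):=\{N\ge1\mid E_N\ne E_{N-1}\},\qquad J^{\rm loc}(\Sigma):=\{N\ge1\mid A_N\ne A_{N-1}\}.$$

Thus $N\in J(\Sigma)$ means that some function of the parameters needs exactly $N$ experiments. An experiment whose number is not a threshold may still lower the defect.

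**Example 4.** For the system $x'=0$, $y_1=x$, $y_2=\theta x+\theta^2$ from [8, Section 4], one has $E_1=\mathbb C$ and $A_1=E_2=\mathbb C(\theta)$. So $J(\Sigma)=\{2\}$ and $J^{\rm loc}(\Sigma)=\{1\}$.

## 3. Main result: Sets of thresholds

### 3.1. Statement of main result

**Theorem 5 (Sets of thresholds).** *Let $\ell\ge1$, and let $J$ be a finite set of positive integers.*

*(a) There is a system (1) with $\ell$ parameters and $J(\Sigma)=J$ if and only if*
$$\sum_{N\in J}\max(N-1,\,1)\le\ell .$$

*(b) There is a system (1) with $\ell$ parameters and $J^{\rm loc}(\Sigma)=J$ if and only if $\sum_{N\in J}N\le\ell$.*

*In both cases, the system can be chosen polynomial, with one state and no inputs. Moreover, for every system (1) and every $M\ge1$,*
$$\sum_{N\in J(\Sigma),\ N>M}(N-1)\le\operatorname{trdeg}(E/E_M).\tag{2}$$

**Corollary 6.** *Let $\Sigma$ be a system (1) with $\ell$ parameters.*

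*(a) $\Sigma$ has at most $\lfloor\sqrt{2\ell}+\frac12\rfloor$ thresholds, and this bound is attained for every $\ell$.*

*(b) If $E_\ell\ne E$, then $E_\ell=\mathbb C$.*

*(c) If $\operatorname{trdeg}(E/E_M)<M$, then $E_M=E$. In particular, $E$ is never a proper algebraic extension of $E_1$.*

*Proof.* Among the sets of size $j\ge1$, the sum in Theorem 5(a) is minimized by $\{1,\dots,j\}$, where it equals $1+\binom j2$. This is at most $\ell$ exactly when $j\le\sqrt{2\ell}+\frac12$, which gives (a). A threshold greater than $\ell$ contributes at least $\ell$ to the sum, so it is the only threshold. This gives (b). Part (c) follows from (2). ∎

Part (c) can also be obtained by applying [9, Proposition 5.10] over the ground field $E_M$.

### 3.2. Computational aspects

The defects $d_N$ can be computed in randomized polynomial time [9, Section 6]. They confine the thresholds to a short list. They also give the number of independent identifiable functions for most $N$, without differential elimination or intersection of fields.

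**Proposition 7.** *For a system (1), put $\delta_N:=d_{N-1}-d_N$ and $D:=\{N\ge1\mid\delta_N\ne\delta_{N+1}\}$. Then $\sum_{N\in D}N\le\ell$, so $|D|<\sqrt{2\ell}$, and*
$$J^{\rm loc}(\Sigma)\subset D,\qquad J(\Sigma)\subset D\cup(D+1).$$
*For every positive integer $N\notin D$,*
$$\operatorname{trdeg}(E_N/\mathbb C)=\operatorname{trdeg}(A_N/\mathbb C)=\ell-d_N-N\delta_N .$$

## 4. Main result: The gain at a threshold

### 4.1. The last threshold

For $n\ge2$, let $\mathcal T_n$ be the set of all values of $\operatorname{trdeg}(E_n/E_{n-1})$ for systems (1) whose largest threshold is $n$. Here the number of parameters is arbitrary.

**Theorem 8 (Gaps).** *Let $n\ge2$.*

*(a) We have $0\notin\mathcal T_n$. For every integer $c\ge1$, the set $\mathcal T_n$ contains no $t$ with*
$$(c-1)n<t<cn-\binom{c+1}2 .$$

*(b) For $1\le c\le n-1$, both $cn-\binom{c+1}2$ and $cn$ belong to $\mathcal T_n$.*

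*(c) As $n\to\infty$, the largest integer outside $\mathcal T_n$ is $\sqrt2\,n^{3/2}+O(n^{5/4})$.*

**Remark 9.** By (b), every positive endpoint of a nonempty gap in (a) is attained. The theorem does not list $\mathcal T_n$ completely, since further values between consecutive gaps may be missing. For instance, it does not decide whether $25\in\mathcal T_{10}$.

### 4.2. Earlier thresholds

**Theorem 10 (Arbitrary initial chains).** *Let $\mathbb C\subset F_1\subset\dots\subset F_m\subset\mathbb C(\bar\mu)$ be fields, not necessarily distinct. There is a system (1) with one state, no inputs, and parameters $(\bar\mu,\bar\theta)$, where $\bar\theta$ is a tuple of extra parameters, such that*
$$E_N=F_N\quad(1\le N\le m),\qquad E_{m+1}=E=F_m(\bar\theta).$$

## 5. Examples

### 5.1. Six parameters

Consider
$$x'=0,\quad y_0=x,\quad y_1=\alpha_1^2+\alpha_1x+\alpha_2x^2,\quad y_2=\beta_1^2+\beta_1x+\beta_2x^2+\beta_3x^3+\beta_4x^4 .$$
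By Appendix B.1, its thresholds are 3 and 5. The defects $d_0,\dots,d_4$ are $6,4,2,1,0$, so $D=\{2,4\}$. Proposition 7 gives $\operatorname{trdeg}(E_3/\mathbb C)=6-1-3=2$, in agreement with $E_3=\mathbb C(\alpha_1,\alpha_2)$.

Other models with six parameters need seven experiments. However, by Theorem 5, no model with six parameters identifies something new at both the fourth and the fifth experiment.

### 5.2. A chemical reaction

For the model with slow-fast ambiguity in [8, Section 5.2], it was computed there that
$$E_1=\mathbb C(k_1+k_2,\,k_1k_2),\qquad E=\mathbb C(k_1,k_2,\varepsilon_B).$$
Since $\operatorname{trdeg}(E/E_1)=1$, inequality (2) forces $E_2=E$. So the two fields alone determine the number of experiments, which was obtained in [8] from ranks of Wronskians.

### 5.3. Local versus global identifiability of one function

By [9, Theorem 3.1], the largest threshold exceeds the largest local threshold by at most one. This fails for individual functions. For $m\ge2$, apply Theorem 10 to
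$$F_1=\dots=F_{m-1}=\mathbb C(\mu^2),\qquad F_m=\mathbb C(\mu).$$
In the resulting model, one experiment determines $\mu$ up to sign, and exactly $m$ experiments are needed to find the sign.

## Appendix A. Proofs of the restrictions

We work in $\Omega:=K^{\rm alg}$, and automorphisms need not respect the derivation. We use three standard facts, valid in characteristic zero (for the first two, see [6, Chapter III]).

- A variety has a smallest field of definition. An automorphism of $\Omega$ preserves the variety if and only if it fixes this field pointwise.
- If an absolutely irreducible variety is defined over $B$, then $B$ is algebraically closed in its function field over $B$.
- For a subfield $F\subset\Omega$, the fixed field of $\operatorname{Aut}(\Omega/F)$ is $F$.

### A.1. Dimension increments

We first pass to finitely many derivatives. Choose $N_0$ such that $E_N$, $A_N$, and $d_N$ are constant for $N\ge N_0$. Let $a_i$ be the tuple consisting of $\bar y_i,\bar u_i$ and their derivatives up to order $H$.

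For large $H$, replacing $L_N$ by $\mathbb C(a_1,\dots,a_N)$ changes none of $E_N,A_N,d_N$ with $N\le N_0$, because each of them is witnessed by finitely many elements of $L_N$. It changes none with $N>N_0$ either, because the new value lies between the value at $N_0$ and the old value at $N$. We fix such an $H$ and, throughout Appendix A, put
$$L_I:=\mathbb C(a_i\mid i\in I),\qquad L_N:=L_{\{1,\dots,N\}}$$
for finite sets $I$ of positive integers.

The tuples $a_i$ are given by the same rational functions over $k$ in disjoint sets of indeterminates. Therefore:

- **(P1)** Every permutation of the $a_i$ is induced by an automorphism of $K$ over $k$.
- **(P2)** There is an absolutely irreducible variety $V$ over $k$ such that $a_j$ is a generic point of $V$ over $(kL_I)^{\rm alg}$ whenever $j\notin I$.
- **(P3)** If $I\cap I'=\varnothing$, then $kL_I\cap kL_{I'}=k$.

Let $v:=\dim V$. For a field $B$ with $\mathbb C\subset B\subset k$ and $N\ge1$, define
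$$\delta_N(B):=\operatorname{trdeg}(BL_N/BL_{N-1})-v .$$
This counts the new conditions that the $N$-th experiment imposes on the parameters when $B$ is known.

**Lemma 11.**

*(a) $\delta_N(B)$ is nonnegative and does not increase when $N$ or $B$ increases.*

*(b) $\delta_N(\mathbb C)=d_{N-1}-d_N=\delta_N$. In particular, $\sum_N\delta_N\le\ell$.*

*(c) If $B\subset A_N$, then $\delta_i(B)=\delta_i$ for all $i>N$.*

*(d) If $B\subset B'\subset A_N$, then $\operatorname{trdeg}(B'/B)=\sum_{i=1}^N\big(\delta_i(B)-\delta_i(B')\big)$.*

*Proof.* (a) Monotonicity in $B$ is clear, and $\delta_N(k)=0$ by (P2). The transcendence degree of $a_{N+1}$ over $BL_N$ is at most that over $BL_{\{2,\dots,N\}}$, which equals $v+\delta_N(B)$ by (P1).

(b) We have $\operatorname{trdeg}(L_N/\mathbb C)+d_N=\operatorname{trdeg}(kL_N/\mathbb C)=\ell+Nv$. Subtract the same identity for $N-1$.

(c) For $i>N$, the field $B$ is algebraic over $L_{i-1}$.

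(d) Since $B'$ is algebraic over $L_N$,
$$\operatorname{trdeg}(BL_N/B)=\operatorname{trdeg}(B'L_N/B)=\operatorname{trdeg}(B'/B)+\operatorname{trdeg}(B'L_N/B').$$
The first term is $Nv+\sum_{i\le N}\delta_i(B)$, and the last is $Nv+\sum_{i\le N}\delta_i(B')$. ∎

**Lemma 12 (Equal increments).** *Let $N\ge1$ and $\mathbb C\subset B\subset k$. Suppose that $k\cap BL_N=B$ and $\delta_N(B)=\delta_{N+1}(B)$. Then*
$$\delta_1(B)=\delta_2(B)=\dots=\delta_{N+1}(B),$$
*and $B$ is algebraically closed in $BL_{N+1}$.*

*Proof.* For a finite set $I$, let $X_I$ be the variety with generic point $a_j$ over $(BL_I)^{\rm alg}$, where $j\notin I$. By (P2), it does not depend on $j$. It is absolutely irreducible, and $\dim X_I=v+\delta_{|I|+1}(B)$ by (P1). If $I_0\subset I$, then $X_I\subset X_{I_0}$.

Suppose that $I_0\subset I$, $|I_0|=N-1$, and $|I|=N$. By hypothesis, $X_I$ and $X_{I_0}$ have the same dimension, so they coincide. Any two $N$-element sets are connected by a sequence of exchanges of one element. Hence all $X_I$ with $|I|\in\{N-1,N\}$ are equal to a single variety $X$. It contains every $a_j$. Let $\Phi$ be its smallest field of definition.

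We claim that $\Phi\subset BL_I$ whenever $|I|=N$. Pick $j\in I$ and put $I_0:=I\setminus\{j\}$. Every $\sigma\in\operatorname{Aut}(\Omega/BL_I)$ fixes $a_j$ and maps $(BL_{I_0})^{\rm alg}$ onto itself. So $\sigma$ preserves the ideal of $a_j$ over $(BL_{I_0})^{\rm alg}$, which defines $X_{I_0}=X$. Thus $\sigma$ fixes $\Phi$ pointwise, and the claim follows.

Apply the claim to $I=\{1,\dots,N\}$ and to $I=\{N+1,\dots,2N\}$. By (P3), we get $\Phi\subset k$, and therefore
$$\Phi\subset k\cap BL_N=B.$$
So $X$ is defined over $B$. Since $a_1\in X$,
$$v+\delta_1(B)\le\dim X=v+\delta_{N+1}(B).$$
Together with Lemma 11(a), this proves the first assertion.

It follows that the point $(a_1,\dots,a_{N+1})\in X^{N+1}$ has transcendence degree $(N+1)\dim X$ over $B$. Hence $BL_{N+1}$ is the function field over $B$ of the absolutely irreducible variety $X^{N+1}$. This proves the second assertion. ∎

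The hypothesis $k\cap BL_N=B$ holds for $B=E_M$ and for $B=A_M$ whenever $M\ge N$.

**Lemma 13.** *If $\mathbb C\subset B\subset E$, then $\operatorname{trdeg}(E/B)=\sum_{i\ge1}\delta_i(B)$.*

*Proof.* Choose $N$ so large that $E_N=E$ and $\delta_N=0$. Then $\delta_i(B)=\delta_i(E)=0$ for $i\ge N$. Lemma 12 applied to $E$ gives $\delta_i(E)=0$ for all $i$. Now use Lemma 11(d) with $B'=E$. ∎

To detect thresholds, we let the base field grow with the number of experiments. Put
$$\eta_N:=\delta_N(E_N).$$
Lemma 11(a, c) gives
$$\delta_N\ge\eta_N\ge\delta_{N+1}(E_N)=\delta_{N+1}\ge\eta_{N+1}.\tag{3}$$

**Lemma 14.** *If $N\ge1$ and $\eta_N=\eta_{N+1}$, then $E_{N+1}=E_N$.*

*Proof.* By (3), $\delta_N(E_N)=\delta_{N+1}(E_N)$. Lemma 12 shows that $\delta_i(E_N)=\eta_N$ for all $i\le N+1$ and that $E_N$ is algebraically closed in $L_{N+1}$. For $i\le N+1$, we then have
$$\eta_N=\delta_i(E_N)\ge\delta_i(E_{N+1})\ge\eta_{N+1}=\eta_N .$$
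By Lemma 11(d), $E_{N+1}$ is algebraic over $E_N$. Since $E_{N+1}\subset L_{N+1}$, the two fields coincide. ∎

### A.2. Sets of thresholds

*Proof of (2) and of necessity in Theorem 5(a).* The integers $\eta_N$ are nonincreasing and eventually zero. By Lemma 14, $\eta_N-\eta_{N+1}\ge1$ whenever $N+1\in J(\Sigma)$ and $N\ge1$. Hence
$$\sum_{N\in J(\Sigma),\ N>M}(N-1)\le\sum_{N\ge M}N(\eta_N-\eta_{N+1})=M\eta_M+\sum_{N>M}\eta_N .$$
By Lemma 11(a), $\eta_M\le\delta_i(E_M)$ for $i\le M$, and $\eta_N\le\delta_N(E_M)$ for $N>M$. So the right-hand side is at most $\sum_{i\ge1}\delta_i(E_M)$, which is $\operatorname{trdeg}(E/E_M)$ by Lemma 13. This proves (2).

Now take $M=1$. We have $\operatorname{trdeg}(E/E_1)\le\ell-\operatorname{trdeg}(E_1/\mathbb C)$. If $1\in J(\Sigma)$, then $\operatorname{trdeg}(E_1/\mathbb C)\ge1$, because $\mathbb C$ is algebraically closed. The inequality in Theorem 5(a) follows. ∎

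*Proof of Proposition 7 and of necessity in Theorem 5(b).* By Lemma 11(a, b),
$$\sum_{N\in D}N\le\sum_{N\ge1}N(\delta_N-\delta_{N+1})=\sum_{N\ge1}\delta_N\le\ell .$$
Since $A_N$ is algebraic over $L_N$, the extension $A_NL_N/L_{N-1}$ has transcendence degree $v+\delta_N$. Computing this degree through the intermediate field $A_NL_{N-1}$ gives
$$\operatorname{trdeg}(A_NL_{N-1}/L_{N-1})=\delta_N-\delta_N(A_N)\le\delta_N-\delta_{N+1},\tag{4}$$
where we used $\delta_N(A_N)\ge\delta_{N+1}(A_N)=\delta_{N+1}$. So $A_N=A_{N-1}$ for $N\notin D$. Thus $J^{\rm loc}(\Sigma)\subset D$, which also proves necessity in Theorem 5(b).

If $1\in J(\Sigma)$, then $A_1\ne\mathbb C$, so $1\in D$. If $N\ge2$ lies in $J(\Sigma)$, then (3) and Lemma 14 give $\delta_{N-1}\ge\eta_{N-1}>\eta_N\ge\delta_{N+1}$. So $N-1$ or $N$ lies in $D$.

Finally, let $N\notin D$, and let $B$ be $E_N$ or $A_N$. Then
$$\delta_N\ge\delta_N(B)\ge\delta_{N+1}(B)=\delta_{N+1}=\delta_N.$$
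By Lemma 12, $\delta_i(B)=\delta_N$ for all $i\le N$. Lemma 11(d) now yields
$$\operatorname{trdeg}(B/\mathbb C)=\sum_{i=1}^N(\delta_i-\delta_N)=\ell-d_N-N\delta_N .\qquad∎$$

### A.3. Gaps

*Proof of Theorem 8(a).* Let the largest threshold be $n$, so that $E=E_n$. Put $t:=\operatorname{trdeg}(E/E_{n-1})$. Inequality (2) gives $t\ge n-1>0$.

Let $\lambda_i:=\delta_i(E_{n-1})$. For $i>n$, Lemmas 11(c) and 13 give $\lambda_i=\delta_i=\delta_i(E)=0$. Hence, by Lemma 13,
$$t=\lambda_1+\dots+\lambda_n,\qquad\lambda_1\ge\dots\ge\lambda_n\ge0 .$$
If $\lambda_N=\lambda_{N+1}$ for some $N\le n-1$, then Lemma 12 with $B=E_{n-1}$ shows that this common value is $\lambda_1$. So no value smaller than $\lambda_1$ occurs twice among $\lambda_1,\dots,\lambda_n$.

Fix $c\ge1$. If $\lambda_1\le c-1$, then $t\le(c-1)n$. If $\lambda_1\ge c$, then each of $0,1,\dots,c-1$ occurs at most once among $\lambda_1,\dots,\lambda_n$, and all other terms are at least $c$. In this case,
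$$t\ge cn-(1+2+\dots+c)=cn-\binom{c+1}2 .\qquad∎$$

## Appendix B. Construction of the models

All systems below have constant observed states and no inputs. So $L_N$ is generated, as a field, by the outputs of the first $N$ experiments.

We bound $E_N$ from above using invertible affine substitutions of the parameters, with coefficients in $\mathbb C(\bar x_1,\dots,\bar x_N)$, that leave these outputs unchanged. Such a substitution is an automorphism of $k(\bar x_1,\dots,\bar x_N)$ over $L_N$, so it fixes every $h\in E_N$. After the denominator of $h$ is cleared, this identity can be specialized at any complex values of the states at which the substitution is defined and invertible.

### B.1. Prescribed thresholds

*Proof of sufficiency in Theorem 5(a).* Take $x'=0$ and $y_0=x$. If $1\in J$, add an output equal to a new parameter. For each $N\in J$ with $N\ge2$, take a new block of parameters $\theta_1,\dots,\theta_{N-1}$ and add the output
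$$y_N=\theta_1^2+\theta_1x+\theta_2x^2+\dots+\theta_{N-1}x^{N-1},$$
which generalizes Example 4. This uses at most $\ell$ parameters. Any remaining ones do not appear in the equations.

By interpolation, the block attached to $N$ lies in $E_N$. We show that no $h\in E_{N-1}$ depends on this block. Write
$$\pi(z):=\prod_{i=1}^{N-1}(z-x_i)=\sum_{j=0}^{N-1}\pi_jz^j,\qquad s:=\frac{\pi_0-2\theta_1\pi_1}{\pi_1^2},\qquad\tilde\theta_j:=\theta_j+s\pi_j .$$
The substitution $\theta_j\mapsto\tilde\theta_j$ sends $s$ to $-s$, so it is an involution. Since $\tilde\theta_1^2=\theta_1^2+s\pi_0$, it adds $s\pi(x_i)=0$ to the output $y_N$ of each experiment $i\le N-1$. Hence it fixes $h$.

We can recover $\pi$ from the $\tilde\theta_j$ over $k$, because
$$s=\tilde\theta_{N-1}-\theta_{N-1}\ne0,\qquad\pi_j=\frac{\tilde\theta_j-\theta_j}{s}\quad(j\ge1),\qquad\pi_0=\frac{\tilde\theta_1^2-\theta_1^2}{s}.$$
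As $\pi_0,\dots,\pi_{N-2}$ are algebraically independent over $k$, so are $\tilde\theta_1,\dots,\tilde\theta_{N-1}$. Thus $h$ is unchanged when the block is replaced by new indeterminates, and so it does not depend on the block.

Consequently, $E_M$ is generated by the blocks attached to the elements $N\le M$ of $J$. Hence $J(\Sigma)=J$. ∎

*Proof of sufficiency in Theorem 5(b).* For each $N\in J$, use instead a block of $N$ parameters and the output
$$y_N=\theta_0+\theta_1x+\dots+\theta_{N-1}x^{N-1}.$$
Again the block lies in $E_N\subset A_N$. With $\pi$ as above, the substitutions $\theta_j\mapsto\theta_j+s\pi_j$, $s\in\mathbb C$, fix $L_{N-1}$. Every $h\in A_{N-1}$ therefore has a finite orbit under them. The group $(\mathbb C,+)$ has no proper subgroup of finite index, so $h$ is fixed.

Specializing the $x_i$, we see that $h$ is invariant under translation of the block by the coefficient vector of any polynomial of degree $N-1$. These vectors generate $\mathbb C^N$, so $h$ does not depend on the block. Hence $A_M$ is generated by the blocks with $N\le M$, and $J^{\rm loc}(\Sigma)=J$. ∎

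### B.2. Prescribed gain at the last threshold

**Lemma 15.** *Let $n\ge2$, $r\ge0$, $c_0\ge0$, and $1\le c_1,\dots,c_r\le n-1$. If $c:=c_0+\dots+c_r$ is positive, then*
$$cn-\sum_{j=1}^r\binom{c_j+1}2\in\mathcal T_n .$$

*Proof.* The parameters are the entries of matrices $T_j$ of size $c_j\times n$, for $0\le j\le r$. The state is a column $\bar x$ of length $n$ with $\bar x'=0$. The outputs are the entries of
$$\bar x,\qquad T_j\bar x\quad(0\le j\le r),\qquad T_jT_j^{\top}\quad(1\le j\le r).$$
The matrix $(\bar x_1,\dots,\bar x_n)$ is invertible, so $E_n=k$.

Let $G\subset E_1$ be the field generated over $\mathbb C$ by the entries of the Gram matrices $T_jT_j^\top$, $j\ge1$. Every complex symmetric matrix of size $c_j$ is such a Gram matrix, so $\operatorname{trdeg}(G/\mathbb C)=\sum_{j\ge1}\binom{c_j+1}2<cn$. It remains to prove that $E_{n-1}\subset G$.

Let $\xi$ be the column of signed maximal minors of $(\bar x_1,\dots,\bar x_{n-1})$. Then $\xi^\top\bar x_i=0$ for $i\le n-1$, and $\xi$ can be specialized to any vector of $\mathbb C^n$. Each of the following substitutions fixes $L_{n-1}$:

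- adding $\xi^\top$ to one row of $T_0$;
- multiplying one $T_j$ with $j\ge1$ on the right by the reflection $I-2\xi\xi^\top/(\xi^\top\xi)$.

Let $h\in E_{n-1}$. The first substitutions show that $h$ does not depend on $T_0$. Since reflections generate $O_n(\mathbb C)$, the second show that $h$ is invariant under $O_n(\mathbb C)^r$.

By Witt's extension theorem, two $c_j\times n$ matrices of rank $c_j$ with the same Gram matrix lie in one $O_n(\mathbb C)$-orbit. So $h$ is constant on the generic fibers of the map $(T_j)_{j\ge1}\mapsto(T_jT_j^\top)_{j\ge1}$. In characteristic zero, this means that $h\in G$. ∎

*Proof of Theorem 8(b, c).* For (b), apply Lemma 15 with $r=1$, $c_0=0$, $c_1=c$, and then with $r=0$, $c_0=c$.

For the lower bound in (c), let $n\ge3$, and let $c$ be the largest integer with $\binom{c+1}2\le n-2$. Then $c=\sqrt{2n}+O(1)$, and $(c-1)n+1\notin\mathcal T_n$ by (a).

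For the upper bound, take an integer
$$t\ge n\big(\sqrt{2n}+3(8n)^{1/4}\big)$$
and write $t=cn-s$ with $0\le s<n$. Let $c_1\ge0$ be the largest integer with $\binom{c_1+1}2\le s$. Then $c_1\le\sqrt{2n}$ and $s-\binom{c_1+1}2\le c_1$. By Gauss's theorem, every nonnegative integer is a sum of three triangular numbers. So we can write
$$s=\sum_{j=1}^4\binom{c_j+1}2,\qquad 0\le c_2,c_3,c_4\le\sqrt{2c_1}\le(8n)^{1/4}.$$
We have $c_j\le s\le n-1$ for $1\le j\le4$, and $c_0:=c-(c_1+\dots+c_4)\ge0$. Omitting those of $c_1,\dots,c_4$ that vanish and applying Lemma 15, we get $t\in\mathcal T_n$. ∎

### B.3. Prescribed initial chains

The idea is to hide each function $h$ in a polynomial with unknown coefficients, so that the unknown part cancels in one alternating sum over $N$ experiments. For $N=2$, the unknown part is a symmetric polynomial, as in Blom's key distribution scheme [3].

*Proof of Theorem 10.* For $1\le N\le m$, let $U_N\subset\mathbb C[z_1,\dots,z_N]$ be the space of polynomials of degree at most $m$ in each variable. Define
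$$\operatorname{Alt}P:=\sum_{\sigma\in S_N}\operatorname{sgn}(\sigma)P(z_{\sigma(1)},\dots,z_{\sigma(N)}),\qquad W_N:=\{P\in U_N\mid\operatorname{Alt}P=0\}.$$
Put $\omega_N:=z_1^{N-1}z_2^{N-2}\cdots z_N^0$. Then $\operatorname{Alt}\omega_N=\prod_{i<j}(z_i-z_j)$.

Choose a finite generating set of each $F_N$ over $\mathbb C$. For each $N$ and each generator $h$ of $F_N$, let $P_{N,h}$ be a linear combination of a basis of $W_N$ whose coefficients are new parameters. These parameters together form $\bar\theta$. Put
$$Q_{N,h}:=P_{N,h}+h\,\omega_N .$$
The system has one state, with $x'=0$. Its outputs are $x$ and the coefficients of all $Q_{N,h}(x,z_2,\dots,z_N)$ as polynomials in $z_2,\dots,z_N$.

*Step 1: $F_N\subset E_N$ and $E_{m+1}=E=F_m(\bar\theta)$.* Every value $Q_{N,h}(x_{\sigma(1)},\dots,x_{\sigma(N)})$ lies in $L_N$. Hence so does
$$h=\frac{(\operatorname{Alt}Q_{N,h})(x_1,\dots,x_N)}{\prod_{i<j}(x_i-x_j)} .$$
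With $m+1$ experiments, interpolation in $z_1$ recovers every $Q_{N,h}$, so $F_m(\bar\theta)\subset E_{m+1}$. Conversely, all outputs of all experiments lie in $F_m(\bar\theta)(x_1,x_2,\dots)$. The intersection of this field with $\mathbb C(\bar\mu,\bar\theta)$ is $F_m(\bar\theta)$.

*Step 2: $E_m\subset\mathbb C(\bar\mu)$.* Let $\varphi\in E_m$, and fix a pair $(N,h)$. We show that $\varphi$ does not depend on the coefficients of $P_{N,h}$. Since $W_1=0$, we may assume $N\ge2$.

Put $\pi(z):=\prod_{i=1}^m(z-x_i)$. Let $2\le j\le N$, and let $w\in U_N$ be a monomial involving neither $z_1$ nor $z_j$. The polynomial $\pi(z_1)\pi(z_j)w$ is symmetric in $z_1$ and $z_j$, so $\operatorname{Alt}$ annihilates it. It also vanishes at $z_1=x_i$ for $i\le m$. Hence adding a complex multiple of it to $P_{N,h}$ is a substitution that fixes $L_m$.

After specialization, $\varphi$ is invariant under adding any multiple of $q(z_1)q(z_j)w$ to $P_{N,h}$, where $q\in\mathbb C[z]$ is monic of degree $m$. The multiples of such $q$ are Zariski dense among the polynomials of degree at most $m$. So the products $q(z_1)q(z_j)$ span all symmetric polynomials in $z_1,z_j$ of degree at most $m$ in each variable. Therefore $\varphi$ is invariant under translations of $P_{N,h}$ by
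$$W':=\sum_{j=2}^N\{P\in U_N\mid P\text{ is fixed by the transposition }(1\,j)\}.$$

For every $P\in U_N$, we have $(1\,j)P\equiv-P\pmod{W'}$. These transpositions generate $S_N$, so $\operatorname{Alt}P\equiv N!\,P\pmod{W'}$. Hence $W_N\subset W'$, as required.

*Step 3: $E_M\subset F_M$ for $1\le M\le m$.* For $M<N\le m$, put
$$R_N:=\omega_N-z_1^{N-1-M}\prod_{i=1}^M(z_1-x_i)\cdot z_2^{N-2}\cdots z_N^0 .$$
Every monomial of $R_N$ in the $z_j$ has the form $z_1^ez_2^{N-2}\cdots z_N^0$ with $e\le N-2$, so two of its exponents are equal. Thus $R_N\in W_N\otimes\mathbb C[x_1,\dots,x_M]$. Also, $R_N$ agrees with $\omega_N$ at $z_1=x_i$ for $i\le M$.

Put $\tilde P_{N,h}:=P_{N,h}+hR_N$ for $N>M$, and $\tilde P_{N,h}:=P_{N,h}$ for $N\le M$. Let $\tilde\theta$ be the tuple of coordinates of these polynomials in the chosen bases. It is a translate of $\bar\theta$ by elements of $\mathbb C(\bar\mu,x_1,\dots,x_M)$. Hence $x_1,\dots,x_M,\tilde\theta$ are algebraically independent over $\mathbb C(\bar\mu)$.

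If $N>M$, then $Q_{N,h}$ agrees with $\tilde P_{N,h}$ at $z_1=x_i$ for $i\le M$. If $N\le M$, then $h\in F_M$. In both cases, the corresponding outputs of the first $M$ experiments lie in $F_M(x_1,\dots,x_M,\tilde\theta)$. By Step 2 and algebraic independence,
$$E_M\subset\mathbb C(\bar\mu)\cap F_M(x_1,\dots,x_M,\tilde\theta)=F_M .\qquad∎$$
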